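# The Computational Price of Monotonicity Constraints in Rule Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier learned under monotonicity constraints is expected to be monotone itself. We show that this requirement alone can turn an easy learning problem into an intractable one. Suppose that noise-free data with $m$ binary attributes are separated, with a constant margin, by a monotone ensemble of rules with at most three conditions. Linear programming then finds an accurate classifier from $O(\log m)$ examples. We prove that, unless NP = RP, no polynomial-time algorithm finds a *monotone* classifier noticeably better than a coin toss, whatever efficiently evaluable representation it uses. Under the randomized Exponential Time Hypothesis, time $2^{m^{1-o(1)}}$ is needed. The result is sharp in two respects: with two conditions per rule the problem is polynomial, and every distribution-free learner can be made monotone in $k$ binary attributes at cost $2^{O(k)}$.

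## 1. Introduction

Domain experts often know the direction in which an attribute affects a decision. A higher income should not lower a credit rating, and a better test result should not worsen a diagnosis. Such knowledge takes the form of *monotonicity constraints*.

Kotłowski and Słowiński (2009) give two arguments for using these constraints. A smaller hypothesis space should improve accuracy, and experts may reject a model that contradicts them. Their algorithm, LPRules, returns a monotone rule ensemble whose regret is small whenever it attains a large margin. Monotone outputs are also produced by constrained trees (Potharst & Feelders, 2002), monotone networks (Sill, 1998), Choquet integral classifiers (Fallah Tehrani et al., 2012) and corrections made at prediction time (Sivaraman et al., 2020). One question is common to all these methods. *If the target is monotone and can be learned efficiently, can it be learned efficiently by a monotone classifier?*

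Earlier results treat particular representations or distributions. Deciding whether a multilinear polynomial is monotone is intractable (Crama, 1989), but a learner need not decide this. Networks with nonnegative weights can be exponentially larger than unconstrained ones (Mikulincer & Reichman, 2022). Learning monotone formulas by negation-free circuits takes time $m^{\Omega(\log m)}$ under the randomized Exponential Time Hypothesis, rETH (Cavalar et al., 2026). Neither bound covers monotone classifiers represented in other ways. Gergatsouli et al. (2020) prove exponential query bounds for repairing a black-box function under a feasibility requirement. On the positive side, for the class of all monotone functions under the uniform distribution, a monotone output costs almost nothing extra (Lange et al., 2022).

In this paper we answer the question in the negative, assuming only NP ≠ RP (Theorem 6). The targets are large-margin ensembles of rules with three conditions. The learner may return any program that computes a monotone classifier, and it only has to beat random guessing. To our knowledge, this is the first representation-independent separation of learning from learning with a monotone output. For unrestricted classifiers there are known obstacles to basing hardness of learning on worst-case assumptions (Applebaum et al., 2008). We avoid them by using the monotonicity of the output on objects that do not come from the data distribution.

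The proof has three phases. First, we decompose a Boolean formula into small blocks of equations that hide its satisfying assignments. Next, we build an ensemble which is monotone if the formula is far from satisfiable. Finally, we generate data that this ensemble separates in that case, but on which every monotone classifier fails if the formula is satisfiable. Section 6 combines the phases, and Section 7 gives the matching algorithms.

## 2. Problem Statement

Let $(x,y)\in X\times\{-1,1\}$ be drawn from a distribution $P$, where $X=\{0,\dots,q-1\}^m$. Two classes suffice for a lower bound, and in Sections 3–6 the attributes are binary. We write $x\succeq x'$ if $x_j\ge x'_j$ for all $j$. A function $h$ is *monotone* if $x\succeq x'$ implies $h(x)\ge h(x')$. The risk of a classifier is $L_P(h)=P(h(x)\ne y)$.

A *rule* consists of a possibly empty conjunction of conditions $x_j\ge s$ or $x_j\le s$, and a response $1$ or $-1$. It returns the response if all conditions hold, and $0$ otherwise. An *ensemble* is a convex combination $f=\sum_i a_ir_i$ of rules. We call it monotone if the function $f$ is monotone. LPRules ensures this by making every rule monotone, which we do not require.

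Let $\mathcal P_s(\gamma)$ be the class of distributions for which some monotone ensemble $f$, with at most $s$ conditions per rule, satisfies $yf(x)\ge\gamma$ with probability one. These distributions are monotonically constrained in the sense of Kotłowski and Słowiński (2009), since $P(y=1|x)=\mathbb 1[f(x)>0]$ is monotone. Their Bayes risk is zero. On binary attributes, a nonconstant monotone ensemble with three conditions is, up to an affine rescaling, a 3-additive capacity. Its sign is therefore a 3-additive Choquet integral classifier.

The class $\mathcal P_3(\gamma)$ is easy to learn. There are $(mq)^{O(1)}$ rules with three conditions, so a linear program finds an ensemble $f$ with margin $\gamma$ on $n$ training examples in polynomial time. Each rule is an average of two $\{-1,1\}$-valued classifiers. By the margin theorem (Koltchinskii & Panchenko, 2002), with probability $1-\delta$ every such ensemble satisfies

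$$L_P(\operatorname{sgn} f)=O\left(\sqrt{\frac{\log(mq)}{n\gamma^2}}+\sqrt{\frac{\log(1/\delta)}{n}}\right).\tag{1}$$

The bound holds in particular for monotone ensembles, so a monotone output needs no additional data. However, the ensemble found by the linear program need not be monotone.

We ask as little as possible of a learner that respects the constraints. Let $\tau(m)\ge m$ be a nondecreasing, time-constructible function. A randomized algorithm is a *weak monotone learner with time $\tau$* for a class of distributions if, given examples from any $P$ in the class, with probability at least $2/3$:

- it stops within $\tau(m)$ steps and returns a program that computes a classifier $h$ in $\tau(m)$ steps per object;
- $h$ is monotone on $X$;
- $L_P(h)\le \frac12-\frac1{\tau(m)}$.

No certificate of monotonicity is required, and nothing is required for distributions outside the class.

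## 3. Formula Decomposition

We start from the PCP theorem with quasi-linear size (Dinur, 2007), combined with the reduction to bounded occurrence (Papadimitriou & Yannakakis, 1991).

**Theorem 1.** *There are constants $B$ and $\varepsilon_0>0$ and a polynomial-time map taking a 3-CNF formula $\Phi$ with $N_0$ clauses to a 3-CNF formula $\varphi$ with at most $N_0\log^{O(1)}N_0$ clauses. Each clause of $\varphi$ has three distinct variables, and each variable occurs in at most $B$ clauses. If $\Phi$ is satisfiable, so is $\varphi$. Otherwise every assignment falsifies at least a fraction $\varepsilon_0$ of the clauses of $\varphi$.*

In the last case we call $\varphi$ *far from satisfiable*. Fix a formula $\varphi$ with $N$ clauses produced by this map. In Sections 3–5, constants hidden by $O(\cdot)$ depend only on $B$ and $\varepsilon_0$.

We first replace $\varphi$ by equations over $\mathbb F_2$. The step uses secret sharing in the manner of zero-knowledge PCPs and private circuits (Kilian et al., 1997; Ishai et al., 2003). Each variable $z_v$ is represented by five bits, its *shares*, with $z_v=\xi_{v,1}+\dots+\xi_{v,5}$.

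A clause $C$ on variables $v_1,v_2,v_3$ is false exactly when $\prod_{s=1}^3(z_{v_s}+\sigma_s)=1$, for suitable $\sigma_s\in\mathbb F_2$. Take the complete graph on the 125 vertices $\pi=(i_1,i_2,i_3)\in\{1,\dots,5\}^3$. Put a new bit $\xi_{C,\{\pi,\pi'\}}$, called a *pad*, on each edge. For each vertex $\pi$ write the equation

$$\sum_{\pi'\ne\pi}\xi_{C,\{\pi,\pi'\}}=\prod_{s=1}^3(\xi_{v_s,i_s}+\sigma_s).\tag{2}$$

There are $M=125N$ equations. Each contains 127 bits, and each bit occurs in at most $25B$ equations.

Summing (2) over $\pi$ gives $0=\prod_s(z_{v_s}+\sigma_s)$, so a false clause violates one of its equations. Hence, if $\varphi$ is far from satisfiable, every assignment of the bits violates at least $\varepsilon M$ equations, where $\varepsilon=\varepsilon_0/125$.

Conversely, on a connected graph, prescribed parities at the vertices can be realized by edge values whenever the parities sum to zero. A satisfying assignment $z$ therefore defines a *random solution* $\xi$: draw the shares uniformly subject to their sums, and then draw the pads uniformly subject to (2).

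An equation *touches* the three variables of its clause. A set $W$ of equations is *safe* if every variable is touched by at most four of them.

**Theorem 2.** *There is a polynomial-time sampler which, given only $\varphi$ and a safe set $W$, outputs values for the bits occurring in $W$. If $\varphi$ is satisfiable, the output has the same distribution as the restriction of a random solution.*

*Proof.* The sampler draws the shares occurring in $W$ uniformly. It then draws the pads occurring in $W$ uniformly subject to the equations of $W$, which are linear in the pads. The system is solvable because each of its equations has a pad that occurs in no other.

Now consider a random solution. At most four shares of any variable occur in $W$, so these shares are uniform and independent. Condition on all shares. The pads of different clauses are then independent. Fix a clause and let $I$, with $|I|\le4$, be the set of its vertices whose equations belong to $W$.

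Take any values of the pads incident to $I$ that satisfy the equations of $I$. They extend to a solution for the whole clause, because the remaining vertices form a connected graph whose residual parities sum to zero. A uniform distribution on an affine space projects to the uniform distribution on its image. So these pads are distributed as in the sampler. □

Next we group the equations. Let $d=\lceil240/\varepsilon\rceil$ and draw independent random permutations $p_1,\dots,p_d$ of the $M$ equations. The *block* with index $e\in\{1,\dots,M\}$ consists of $p_1(e),\dots,p_d(e)$. Discard every block in which two of the $d$ entries touch a common variable, and let $E$ be the set of remaining blocks. With probability $1-O(1/M)$:

- **(B1)** $|E|\ge M/2$.
- **(B2)** Any set of at least $M/20$ blocks contains all but fewer than $\varepsilon M/4$ equations.

Indeed, two entries touch a common variable with probability at most $375B/M$. The expected number of discarded blocks is thus $O(1)$, and Markov's inequality gives (B1). A given set of at least $M/20$ blocks avoids a given set of at least $\varepsilon M/4$ equations with probability at most $(1-\varepsilon/4)^{dM/20}\le \exp(-3M)$. A union bound over $4^M$ pairs of sets gives (B2).

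We assume (B1) and (B2) until Section 6. Let $V_e$ be the set of bits occurring in block $e$. Then $|V_e|\le D:=127d$, and each bit lies in $O(1)$ blocks.

## 4. Building the Rule Ensemble

Let $R\ge2$ be a power of two, to be fixed in Section 5, and put $H=4^DR$. A *counter* is a group of $2H$ binary attributes, and its value is their sum minus $H$. An object consists of the following counters:

- $w_{e,\alpha}$, for each block $e\in E$ and each $\alpha\in\{0,1\}^{V_e}$;
- $w_Q$, for each equation $Q$ that lies in some block.

The *scope* of $w_{e,\alpha}$ is $V_e$, and the scope of $w_Q$ is the set of bits of $Q$. When we specify an object by its counter values, the ones come first in each group. Larger counter values then give a dominating object.

We regard $w_e$ as an integer-valued signed measure on $\{0,1\}^{V_e}$, and write $w_e(A)$ for the measure of an event $A$ determined by bits in $V_e$. Its total mass is denoted by $\mu_e$. Such signed assignments were used by Dinur et al. (2003). We use two kinds of *tests*, the first of which resembles the set cover gadget of Lund and Yannakakis (1994):

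$$w_e(A)+w_{e'}(A^c)\qquad\text{for }V_e\cap V_{e'}\ne\emptyset,\quad A\subseteq\{0,1\}^{V_e\cap V_{e'}},\tag{3}$$

$$2\big(w_e(Q\text{ is violated})+w_Q\big)\qquad\text{for }Q\text{ in block }e.\tag{4}$$

We allow $e=e'$ in (3), so every mass $\mu_e$ is a test. Denote the tests by $\ell_1,\ell_2,\dots$. There are $O(M)$ of them. Each is a nonnegative integer combination of $O(1)$ counters, and each counter occurs in $O(1)$ tests. A test *passes* if its value is $0$ or $1$.

Put $\psi(\ell)=\ell(\ell-1)$. On the integers, $\psi$ is zero at $0$ and $1$ and at least $2$ elsewhere. Define

$$G(x)=\frac1M\sum_j\psi(\ell_j(x)),\qquad u(x)=\frac1{|E|}\sum_{e\in E}\mu_e-\frac12 .$$

Positive examples will have $u=-\frac12$, and negative examples will have $u\approx\frac12$. The next theorem shows that an object in between which passes almost all tests encodes an almost satisfying assignment. Let $\kappa=\varepsilon/(50BD)$. This constant is less than $1/80$ and does not depend on $R$.

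**Theorem 3.** *If $\varphi$ is far from satisfiable, then $G(x)\ge\kappa$ for every object with $|u(x)|\le\frac38$.*

*Proof.* Suppose $|u(x)|\le\frac38$ and $G(x)<\kappa$. For $i=0,1$, let $E_i$ be the set of blocks of mass $i$. For an integer $\mu\notin\{0,1\}$, both $\mu$ and $1-\mu$ are at most $\psi(\mu)$. By (B1),

$$\frac M{16}\le\sum_e\mu_e\le|E_1|+\kappa M,\qquad \frac M{16}\le\sum_e(1-\mu_e)\le|E_0|+\kappa M .$$

Thus $|E_0|,|E_1|\ge M/20$. By (B2), all but fewer than $\varepsilon M/2$ equations lie both in a block of $E_0$ and in a block of $E_1$.

Call a block *clean* if all tests involving it pass. A bit is clean if all blocks containing it are clean, and an equation is clean if all its bits are. Fewer than $\kappa M/2$ tests fail, and each involves at most two blocks. So at most $25BD\kappa M=\varepsilon M/2$ equations are not clean.

Let $e,e'$ be clean blocks with a common bit. For events on $V_e\cap V_{e'}$ put $\Delta(A)=w_e(A)-w_{e'}(A)$. The tests (3) say that $\Delta(A)+\mu_{e'}\in\{0,1\}$ for all $A$. We use two consequences.

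- If $\mu_e=\mu_{e'}$, then $\Delta(A)$ and $\Delta(A^c)$ sum to zero and cannot have opposite signs. Hence $\Delta=0$.
- If $\mu_e=1$ and $\mu_{e'}=0$, then $\Delta$ is a $\{0,1\}$-valued measure of total mass one. Hence it is a point mass.

For a clean bit $b$ that lies in some $e\in E_1$ and some $e'\in E_0$, define

$$\xi_b=w_e(b=1)-w_{e'}(b=1).$$

This value is $0$ or $1$ by the second consequence. By the first, it does not depend on the choice of $e$ and $e'$. Set all other bits to zero.

Let $Q$ be a clean equation lying in $e\in E_1$ and $e'\in E_0$. The point that carries $\Delta$ agrees with $\xi$ on the bits of $Q$. A test (4) is even, so it passes only if it is zero. Therefore

$$\Delta(Q\text{ is violated})=-w_Q+w_Q=0,$$

and $\xi$ satisfies $Q$. Thus $\xi$ violates fewer than $\varepsilon M$ equations, a contradiction. □

We now define the vote. Let $\chi(\ell)=\ell(\ell-1)(2\ell-1)$ and $\Lambda=2^DH+1$, so that $|u|\le\Lambda$ on all objects. Put

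$$F=3u^3-u+\frac1{\kappa M}\sum_j\big(u\,\psi(\ell_j)+\Lambda\,\chi(\ell_j)\big).\tag{5}$$

When all tests pass, $F=3u^3-u$, which *falls* from $\frac18$ at $u=-\frac12$ to $-\frac18$ at $u=\frac12$. It decreases only for $|u|<\frac13$, and there Theorem 3 supplies a compensating term.

**Theorem 4.** *The function $F$ is a polynomial of degree at most three in the attributes, and the sum $\|F\|$ of the absolute values of its coefficients is $O(R^4)$. If $\varphi$ is far from satisfiable, then $F$ is monotone.*

*Proof.* The functions $u$ and $\ell_j$ are affine in the attributes, with norm $O(R)$. The norm is submultiplicative, $\Lambda=O(R)$, and there are $O(M)$ tests. This proves the first claim.

Now change one attribute of $x$ from $0$ to $1$. Then $u$ grows by at most $1/|E|\le\frac1{24}$, and each test grows by a nonnegative integer. Regard (5) as a function of the separate arguments $u,\ell_1,\ell_2,\dots$, and change them in this order.

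While $u$ changes, the derivative is

$$9u^2-1+G(x)/\kappa .$$

It is nonnegative wherever $|u|\ge\frac13$, since $G\ge0$. If the interval traversed contains a point with $|u|<\frac13$, then $|u(x)|\le\frac13+\frac1{24}=\frac38$. In that case $G(x)\ge\kappa$ by Theorem 3, and the derivative is again nonnegative.

Next, raising a test from an integer $\ell$ to $\ell+1$ changes $u\psi+\Lambda\chi$ by $2u\ell+6\Lambda\ell^2$. This is nonnegative because $|u|\le\Lambda$ and $|\ell|\le\ell^2$. □

Each monomial, together with the sign of its coefficient, is a rule. So $f=F/\|F\|$ is an ensemble with at most three conditions per rule, and it can be written down in polynomial time.

## 5. Data Generation

We need distributions $P^+$ and $P^-$ of positive and negative objects. If $\varphi$ is satisfiable, a negative object should be distributed like a positive object with a solution added to it. The difficulty is to sample it without knowing a solution. Uniform noise hides the added solution except at a few random places, and Theorem 2 fills in those places. This passage from noise to random probes is familiar from leakage-resilient cryptography (Duc et al., 2014).

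Let $\mathcal T$ be the family of nonempty sets of bits contained in some $V_e$. For each $T\in\mathcal T$ fix one such block, the *owner* of $T$. Given numbers $c=(c_T)_{T\in\mathcal T\cup\{\emptyset\}}$, define counter values $w(c)$ by

$$w_{e,\alpha}=\sum_{T:\ \operatorname{supp}\alpha\subseteq T\subseteq V_e}(-1)^{|T\setminus\operatorname{supp}\alpha|}\,c_T,\qquad w_Q=-w_e(Q\text{ is violated}),\tag{6}$$

where the second formula uses any block $e$ containing $Q$.

By Möbius inversion, $w_e$ is the unique signed measure with $w_e(\text{all bits of }T\text{ equal }1)=c_T$ for all $T\subseteq V_e$. Its marginal on a set of bits is determined by the $c_T$ with $T$ inside that set. So the marginals of different blocks agree, and $w_Q$ is well defined. We also obtain three facts.

- The map $c\mapsto w(c)$ is linear, and a counter depends only on the $c_T$ with $T$ inside its scope.
- At $w(c)$, the tests (3) equal $c_\emptyset$, the tests (4) equal $0$, and $u=c_\emptyset-\frac12$.
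- If all $c_T$ lie in $\{0,\dots,R\}$, all counter values are integers in $[-H,H]$.

A **positive object** is $w(U)$, where $U_\emptyset=0$ and the other $U_T$ are independent and uniform on $\{0,\dots,R-1\}$.

A **negative object** is generated as follows.

1. Put $c_\emptyset=1$ and draw the other $c_T$ independently and uniformly from $\{0,\dots,R-1\}$. Call $T$ *exposed* if $c_T=0$.
2. Call a block *open* if it owns an exposed set. Call a variable of $\varphi$ *crowded* if at least five open blocks touch it. An exposed set is *lost* if its owner touches a crowded variable.
3. Let $W$ consist of the equations of the open blocks that touch no crowded variable. Draw the bits $\xi$ of $W$ by Theorem 2. For every exposed set $T$ that is not lost, reset $c_T=R\,\xi_T$, where $\xi_T=\prod_{b\in T}\xi_b$.
4. Form $w(c)$, and raise to $H$ every counter whose scope contains a lost set.
5. If more than $(C_0+1)MR^{-5}$ variables are crowded, where $C_0=(125Bd\,2^D)^5$, replace the result by the object with all attributes equal to zero.

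The set $W$ in step 3 is safe. It touches no crowded variable. Any other variable is touched by at most four open blocks, and by only one equation in each of them. Both distributions can thus be sampled in polynomial time from $\varphi$ and the blocks.

**Theorem 5.** *There are constants $R$ and $\gamma,\theta_1>0$, depending only on $B$ and $\varepsilon_0$, such that:*

*(a) If $\varphi$ is far from satisfiable, then $f$ is monotone, $f\ge\gamma$ on the support of $P^+$, and $f\le-\gamma$ on the support of $P^-$.*

*(b) If $\varphi$ is satisfiable, there is a coupling of $x^+\sim P^+$ and $x^-\sim P^-$ in which $x^-\succeq x^+$ with probability at least $1-\exp(-\theta_1M)$.*

*Proof.* We first bound the probability of the replacement in step 5. Blocks are open independently, each with probability at most $2^D/R$. At most $125Bd$ blocks touch a given variable, so it is crowded with probability at most $C_0R^{-5}$. There are at most $M$ variables. Opening one block changes the number of crowded variables by at most $3d$. By the bounded differences inequality, the replacement occurs with probability at most $\exp(-\theta_1M)$, where $\theta_1=2R^{-10}/(9d^2)$.

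(a) Monotonicity is Theorem 4. At a positive object all tests are zero and $u=-\frac12$, so $F=\frac18$.

Consider a negative object that was not replaced. At $w(c)$ all tests pass and $u=\frac12$. Each crowded variable gives rise to $O(1)$ lost sets, and each lost set lies in the scope of $O(1)$ counters. So step 4 changes $O(MR^{-5})$ counters, each by $O(R)$. Afterwards $u=\frac12+O(R^{-4})$, and only $O(MR^{-5})$ tests can fail. Each failing test contributes $O(R^4)$ to the sum in (5). Hence

$$F=-\tfrac18+O(1/R).$$

Fix $R$ so large that this is at most $-\frac1{16}$. The replacement has probability less than one, so at least one such object exists. By monotonicity, $F\le-\frac1{16}$ also at the all-zero object. Since $\|F\|=O(R^4)$, part (a) holds with a constant $\gamma$.

(b) Draw a random solution $\xi$ and, independently, the vector $U$. Let $x^+=w(U)$. Put $c'_T=U_T+\xi_T$, with $\xi_\emptyset=1$. Under (6), the vector $(\xi_T)$ gives a unit point mass in every block. It gives $w_Q=0$, because $\xi$ satisfies every equation. By linearity, $w(c')\ge w(U)$ in every counter.

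For $T\in\mathcal T$ let $c_T=c'_T\bmod R$. These values are uniform, mutually independent, and independent of $\xi$. Use them in step 1. The set $W$ is then independent of $\xi$, so by Theorem 2 we may use the restriction of $\xi$ in step 3. The resulting object $x^-$ has distribution exactly $P^-$.

If $T$ is not exposed, then $c'_T=c_T$. If $T$ is exposed, then $c'_T=R\xi_T$. So after step 3 the vectors $c$ and $c'$ agree on all sets that are not lost. After step 4, every counter equals either its value in $w(c')$ or the maximum $H$. Thus $x^-\succeq x^+$ unless the replacement in step 5 occurs. □

## 6. Hardness Bound

We can now state the main result.

**Theorem 6.** *There are absolute constants $\gamma,\theta>0$ with the following property. Suppose that $\mathcal P_3(\gamma)$ on binary attributes has a weak monotone learner with time $\tau$, where $\tau(m)\le2^{\theta m}$ for large $m$. Then satisfiability of 3-CNF formulas with $N_0$ clauses can be decided with one-sided error in randomized time*

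$$\tau\big(N_0\log^{O(1)}N_0\big)^{O(1)}.$$

Running the learner on the data of a single formula would prove nothing. If the formula is satisfiable, the data lie outside $\mathcal P_3(\gamma)$, and the learner may return an accurate classifier that is not monotone. We therefore combine two formulas and use the output to select the satisfiable one. The observation that such a selector suffices to solve satisfiability is due to Selman (1979).

*Proof.* Let two formulas be given, exactly one of them satisfiable. Apply Theorem 1 to obtain $\varphi_0$ and $\varphi_1$. By taking disjoint copies, we may assume that their numbers of clauses are within a factor of two and exceed a large constant. Carry out the construction for both formulas, on disjoint sets of attributes. Properties (B1) and (B2) hold for both with probability at least $0.99$. The total number $m$ of attributes is proportional to the size of either formula.

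Define $P$ as follows. The label $y$ is a fair coin. The object $x=(x_0,x_1)$ is drawn from $P_0^+\times P_1^+$ if $y=1$, and from $P_0^-\times P_1^-$ if $y=-1$. One formula is far from satisfiable. By Theorem 5(a), its ensemble shows that $P\in\mathcal P_3(\gamma)$.

Run the learner on $P$, enforcing the time limits on it and on the returned program. With probability at least $2/3$ we obtain a monotone $h$ with $L_P(h)\le\frac12-\frac1\tau$, where $\tau=\tau(m)$. For independent $x_i^\pm\sim P_i^\pm$, put

$$\Gamma_0=\mathbb Eh(x_0^+,x_1^+)-\mathbb Eh(x_0^-,x_1^+),\qquad \Gamma_1=\mathbb Eh(x_0^-,x_1^+)-\mathbb Eh(x_0^-,x_1^-).$$

Since $L_P(h)=\frac12-\frac14(\Gamma_0+\Gamma_1)$, we have $\Gamma_0+\Gamma_1\ge4/\tau$.

Let $\varphi_i$ be the satisfiable formula, with $M_i$ equations. Theorem 5(b) and the monotonicity of $h$ give

$$\Gamma_i\le2\exp(-\theta_1M_i)\le1/\tau,$$

provided that $\theta$ is small enough. Hence $\Gamma_{1-i}\ge3/\tau$. With $O(\tau^2)$ evaluations of $h$ we estimate both quantities to within $1/(2\tau)$, with probability at least $0.99$. The smaller estimate identifies the satisfiable formula. Altogether the selector is correct with probability above $0.6$. A majority vote over $O(\log N_0)$ independent runs reduces its error below $1/(10N_0)$.

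Given $\Phi$ with $N_0$ clauses, we fix its at most $3N_0$ variables one at a time. At each step we apply the selector to the two restrictions of the current formula. If both are satisfiable, either answer is acceptable. Thus, if $\Phi$ is satisfiable, we reach a satisfying assignment with probability at least $0.7$. We accept only after checking the assignment. Since $m\le N_0\log^{O(1)}N_0$ in every call, the running time is as claimed. □

The reduction knows the sampler of $P$, so the theorem remains true if the learner is given that sampler. It also covers randomized classifiers with a monotone expected prediction, since only expectations of $h$ were used.

**Corollary 1.** *The class $\mathcal P_3(\gamma)$ on binary attributes has a polynomial-time weak monotone learner if and only if NP = RP. Under rETH, there is a constant $a$ such that it has no weak monotone learner with time $2^{O(m/\log^am)}$.*

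*Proof.* A polynomial $\tau$ gives NP = RP by Theorem 6. If $\tau(m)=2^{O(m/\log^am)}$ with $a$ large enough, we obtain a randomized algorithm with time $2^{o(N_0)}$. This contradicts rETH, by the sparsification lemma (Impagliazzo et al., 2001).

Conversely, add all monotonicity constraints to the linear program of Section 2. Finding a violated constraint is an NP search problem. If NP = RP, the ellipsoid method solves the program in randomized polynomial time, and (1) applies. □

Many practical methods, LPRules among them, return a monotone classifier on every input. For such methods it does not even help to be told the target.

**Corollary 2.** *Suppose that a polynomial-time procedure receives an ensemble $f$ with three conditions per rule and examples from $P$, and always returns a circuit computing a monotone classifier $h$. Suppose that $L_P(h)\le\frac12-1/\mathrm{poly}(m)$ with probability at least $2/3$ whenever $f$ is monotone and $yf(x)\ge\gamma$ almost surely. Then NP = RP.*

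*Proof.* Run the procedure on the ensemble of a single formula $\varphi$, with examples from the balanced mixture of $P^+$ and $P^-$. If $\varphi$ is far from satisfiable, the guarantee applies by Theorem 5(a). If $\varphi$ is satisfiable, every monotone classifier has risk at least $\frac12-\exp(-\theta_1M)$ by Theorem 5(b). Estimating the risk distinguishes the two cases. Hence NP ⊆ BPP, which gives NP = RP by self-reduction. □

## 7. Tractable Cases

We now show that Theorem 6 is sharp in the number of conditions and nearly sharp in the running time. The first statement rests on the known compact description of monotonicity for models with pairwise interactions (Hüllermeier & Fallah Tehrani, 2013; Grabisch & Labreuche, 2018). We include the short argument.

**Theorem 7.** *Given $n$ examples from $P\in\mathcal P_2(\gamma)$, one can find in time polynomial in $n$, $m$ and $q$ a monotone ensemble which satisfies (1) with probability $1-\delta$.*

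*Proof.* Let $f$ have at most two conditions per rule. The change in $f$ when attribute $j$ rises from $s$ to $s+1$ has the form $g_{js}+\sum_{l\ne j}g_{jsl}(x_l)$, where all terms are linear in the rule weights. This change is nonnegative for all $x$ exactly when there are numbers $t_{jsl}$ such that

$$t_{jsl}\le g_{jsl}(v)\ \text{ for all }l\text{ and }v,\qquad g_{js}+\sum_{l\ne j}t_{jsl}\ge0 .$$

Maximizing the training margin under these constraints is a linear program of polynomial size. Its value is at least $\gamma$. □

Next, suppose that monotonicity is required in only $k$ attributes. In the rest of this section, $x'\succeq x$ means dominance on these attributes and equality on the others. We combine virtual examples (Sill & Abu-Mostafa, 1997) with a simple local filter of the kind studied by Saks and Seshadhri (2010). Let $\lambda=\lceil\log_2(q+1)\rceil$.

**Theorem 8.** *Let the labels of $P$ be given by a monotone classifier $h^*$. Each example from $P$ can be converted, without knowing $h^*$, into an example from a distribution $P'$ that is also labeled by $h^*$. Any classifier $g$ can then be converted into a monotone classifier $Sg$, computable from at most $\lambda^k$ values of $g$, such that*

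$$L_P(Sg)\le\lambda^k\,L_{P'}(g).$$

*Proof.* First let there be a single attribute. Arrange its values in a binary search tree whose paths from the root have at most $\lambda$ nodes. For a tree with root $v$, define recursively

$$Sg(s)=\begin{cases}\min\{g(v),\,S_{\rm left}\,g(s)\}& s<v,\\ g(v)& s=v,\\ \max\{g(v),\,S_{\rm right}\,g(s)\}& s>v.\end{cases}$$

By induction, $Sg$ is monotone, and $Sg=g$ if $g$ is monotone. Moreover, $Sg(s)$ is a nondecreasing function of the values of $g$ on the path from the root to $s$.

In general, apply this operator along each of the $k$ attributes in turn. It is nondecreasing in $g$, so it preserves monotonicity in the attributes already treated. The result $Sg$ is therefore monotone. The value $Sg(x)$ is a nondecreasing function of the values of $g$ on the product $\mathcal A(x)$ of the $k$ paths, with the other attributes fixed. This set contains $x$ and has at most $\lambda^k$ elements.

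Given $(x,y)$, draw $x'$ uniformly from the points of $\mathcal A(x)$ with $x'\succeq x$ if $y=1$, or with $x\succeq x'$ if $y=-1$. Let $P'$ be the distribution of $(x',y)$. Since $h^*$ is monotone, $h^*(x')=y$.

Suppose that $y=1$ and that $g$ is correct at every possible $x'$. Let $g_x$ equal $1$ on the objects that dominate $x$, and $-1$ elsewhere. Then $g\ge g_x$ on $\mathcal A(x)$, so $Sg(x)\ge Sg_x(x)=g_x(x)=1$. The case $y=-1$ is symmetric. Thus, whenever $Sg$ errs at $x$, the classifier $g$ errs at $x'$ with probability at least $\lambda^{-k}$. □

For binary attributes $\lambda=2$. Any polynomial-time distribution-free learner for a class of monotone targets can therefore be given a monotone output at the cost of a factor $2^{O(k)}$. Under rETH, Corollary 1 shows that this factor cannot be lowered to $2^{k^{1-\eta}}$ for any $\eta>0$.

## 8. Summary

We studied the computational cost of requiring a learned classifier to be monotone. For large-margin monotone ensembles with three conditions per rule, logarithmically many examples suffice and an accurate classifier is found by linear programming. Yet finding a monotone classifier that beats a coin toss is NP-hard under randomized reductions, in every efficiently evaluable representation. The difficulty disappears with two conditions. Under rETH, the worst-case cost of enforcing monotonicity in $k$ binary attributes lies between $2^{k^{1-o(1)}}$ and $2^{O(k)}$.

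The lower bound is a worst-case statement, and its margin constant is very small. Its targets are monotone as a whole but not rule by rule, so it does not conflict with the guarantee of LPRules on data that monotone rules separate with a large margin. It shows that no efficient monotone learner can extend that guarantee to all monotone ensembles of short rules, unless NP = RP. We leave open the case of ensembles with two conditions in which only the sign of the vote is monotone.
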